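\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\Pc}{\mathcal P}
\newcommand{\V}{\mathcal V}
\newcommand{\Nb}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}
\title{Maxwell's rule and the lifetime of activity patterns\\ in multi-scale neuronal networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the long-time behavior of Touboul's multi-scale network. Each of $N$ noisy neurons is excited by its $v$ nearest neighbors, $1\ll v\ll N$, and receives delayed long-range connections with probability $\beta\gg\max(1/v,\log N/N)$. We consider scalar dissipative neurons with a monotone firing rate, placed uniformly on a torus. The mean-field equation can have uncountably many stable stationary patterns. We prove, without reversibility, that on time scales beyond $e^{Cv}$ the micro-circuits obey Maxwell's equal-area rule. This gives a different neural field equation, whose gain is discontinuous when the micro-circuits are bistable. Patterns that violate the rule are lost by time $e^{Cv}$. Nondegenerate solutions of the new equation that satisfy a spectral condition last for a time $e^{cN}$, however slowly $v$ grows. If the long-range weights are positive and the new equation has finitely many solutions, all hyperbolic, the classification is complete: after any bounded stimulus the network reaches one of these long-lived patterns in a time $e^{o(N)}$, and its stationary laws concentrate on them exponentially in $N$.
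\end{abstract}

\hrule
\tableofcontents
\medskip
\hrule
\bigskip

This paper asks which patterns of activity a multi-scale neuronal network can hold, and for how long. The network was introduced by Touboul~\cite{T} as a model of cortical tissue. Each of its $N$ neurons is excited by its $v=o(N)$ nearest neighbors (the \emph{micro-circuit}) and is linked to any other neuron with a small probability $\beta$ (the \emph{macro-circuit}). On bounded time intervals the network converges to a McKean--Vlasov equation that does not depend on $v$ or $\beta$. The micro-circuit leaves in this equation a purely local term, which classical neural field models do not have. Two questions were left open in~\cite{T}: what this term does to the dynamics, and what happens on scales where the fluctuations of the micro-circuits matter.

The two questions are linked. In a stationary state of the limit equation, the firing rate $m(r)$ at location $r$ solves
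\begin{equation}\label{eq:pattern}
m=F(\bar Jm+H[m]),\qquad H[m](r)=I(r)+\int J(r,r')\,m(r')\,dr'.
\end{equation}
Here $F$ is the transfer function of one neuron, $\bar J$ and $J$ are the local and long-range weights, and $I$ is the external input. When $\bar J$ is large, the scalar equation $m=F(\bar Jm+a)$ has two stable roots for a range of fields $a$. Each location can then choose its own root, and~\eqref{eq:pattern} can have uncountably many stable solutions. Locally bistable units have been proposed as a mechanism for robust memory for this very reason~\cite{CW,KRKL}. A limit theorem on bounded time intervals cannot tell whether the network keeps these memories.

For networks with a single scale, stability in the limit equation is known to give long lifetimes in several settings. Agathe-Nerine~\cite{AN} reaches polynomial times for subcritical Hawkes processes on random graphs, and Coppini~\cite{Co} reaches times $e^{o(N)}$ for oscillators on graphs. For all-to-all diffusions, Chan-ashing and Cormier~\cite{CC} prove confinement for a time $e^{cN}$ near linearly stable equilibria, with no gradient structure. Banerjee~\cite{Ba} finds sharp exponents for gradient models on the circle. For neural fields on disordered graphs, Avitabile and MacLaurin~\cite{AM} obtain large deviations on bounded time intervals.

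We show that with two scales this principle fails, and we identify what replaces it. Let $G(a)$ be the root of $m=F(\bar Jm+a)$ selected by Maxwell's equal-area rule. The long-lived states are governed by
\begin{equation}\label{eq:intro}
m=G(H[m]).
\end{equation}
For bistable micro-circuits $G$ has a jump, like the Heaviside gain postulated by Amari~\cite{Am}. We work with scalar dissipative neurons with a monotone firing rate, placed uniformly on the $d$-dimensional torus, and assume $\beta v\to\infty$ and $N\beta\gg\log N$. The kernel $J$ may change sign and need not be symmetric. Theorem~\ref{thm:rule} states that most micro-circuits follow $G$ on time scales beyond $e^{Cv}$. Theorem~\ref{thm:life} gives the following lifetimes $T$ for almost everywhere continuous solutions of~\eqref{eq:pattern}; the terms are made precise in section~\ref{sec:mf}.
\begin{center}
\begin{tabular}{ll}
\hline
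stable, with a front away from the equal-area field, $v\ge C\log N$ & $T\asymp (N/v)^{1/d}$\\
stable and continuous, but violating \eqref{eq:intro} & $\log T\asymp v$\\
\emph{robust}: a nondegenerate solution of \eqref{eq:intro} with a spectral condition & $\log T\ge cN$\\
\hline
\end{tabular}
\end{center}
Theorem~\ref{thm:capture} completes the picture when $J>0$ and~\eqref{eq:intro} has finitely many solutions, all hyperbolic. The network then reaches a robust pattern in a time $e^{o(N)}$, and its stationary laws concentrate on the robust patterns.

These results are a dynamical counterpart of the theorem of Lebowitz and Penrose~\cite{LP}, which derives Maxwell's rule for Gibbs measures with Kac potentials; see~\cite{DOPT} for the corresponding reversible dynamics. Here the graph is directed and there are delays, so no Gibbs measure is available. The role of droplets in irreversible systems was stressed by Bennett and Grinstein~\cite{BG}. The closest rigorous results are those of Durrett and Neuhauser~\cite{DN,Ne}, who use block constructions to show that the sign of a wave speed decides survival in particle systems with fast stirring or long range. For neural fields that sign is given by an equal-area rule~\cite{EM}. We take the idea of an expanding droplet from these works. What we add is an argument that works in a frozen random geometry, under a field produced by the network itself, and with errors exponentially small in $N$ rather than in $v$. For cooperative systems of fixed dimension, concentration on stable equilibria under small noise is due to Bena\"im and Hirsch~\cite{BH} and Jiang, Sheng and Wang~\cite{JSW}. In our setting the dimension diverges, and stable equilibria of the limit equation can be discarded.

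Section~\ref{sec:model} defines the network. Section~\ref{sec:mf} studies the stationary mean-field equation and constructs the droplets. Section~\ref{sec:long} proves the selection rule and the lifetime estimates, and section~\ref{sec:capture} treats excitatory macro-circuits.

\section{Model and network dynamics}\label{sec:model}

Let $\Gamma=\R^d/\mathbb Z^d$. The locations $r_1,\dots,r_N$ are independent and uniform on $\Gamma$. The micro-circuit $\V(i)$ consists of the $v$ neurons closest to $i$, including $i$. The macro-connections $\chi_{ij}$ are Bernoulli variables of parameter $\beta$, independent of each other and of the locations. We write $\Pc$ for the law of this \emph{configuration}, which is frozen during the evolution. Throughout, as $N\to\infty$,
\begin{equation}\label{eq:scaling}
v/N\to0,\qquad \beta v\to\infty,\qquad N\beta/\log N\to\infty .
\end{equation}
The first two conditions are assumed in~\cite{T}, and they imply the third when $v\le N/\log N$. The delays are $\tau(r,r')=\tau_s+|r-r'|/c_0$, with $\tau_s\ge0$ and $c_0\in(0,\infty]$. We put $\tau_{ij}=\tau(r_i,r_j)$ and denote the largest delay by $\tau$.

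The neurons are driven by independent two-sided Brownian motions $W^i$, defined on a filtered space with probability $\P$:
\begin{equation}\label{eq:net}
dX^i_t=\big(f(X^i_t)+u^i_t\big)\,dt+\sigma\,dW^i_t .
\end{equation}
For $t\ge0$ the input is $u^i_t=\bar Jm^i_t+g^i_t$, where
\[
m^i_t=\frac1v\sum_{j\in\V(i)}S(X^j_{t-\tau_{ij}}),\qquad
g^i_t=I(r_i)+\frac1{N\beta}\sum_{j=1}^N\chi_{ij}J(r_i,r_j)S(X^j_{t-\tau_{ij}}).
\]
This is the network of~\cite{T} with interaction $b(x,y)=S(y)$. The following assumptions hold in all that follows.
\begin{enumerate}[label=(H\arabic*)]
\item $\sigma>0$, and $-\kappa'\le\frac{f(x)-f(y)}{x-y}\le-\kappa<0$ for all $x\ne y$.
\item $S:\R\to[0,1]$ is Lipschitz, nondecreasing and not constant, and $\bar J>0$.
\item $I$ and $J$ are of class $C^1$.
\end{enumerate}
The \emph{macroscopic field} of the network is
\[
H_t(r)=I(r)+\frac1N\sum_{j}J(r,r_j)\,S(X^j_{t-\tau(r,r_j)}).
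\]
We use the notation
\[
\|z\|=\frac1N\sum_i|z^i|,\qquad \av{e}_t=\int_0^\infty e^{-\kappa s}e_{t-s}\,ds,\qquad A=\|I\|_\infty+\bar J+2\|J\|_\infty+1 .
\]
A function on $\Gamma$ is identified with the vector of its values at the $r_i$. Subscripts $\pm$ denote positive and negative parts. Constants $c,C$ do not depend on $N$, which is always taken large.

\paragraph{A single neuron.} By (H1), two solutions of~\eqref{eq:net} with the same input and noise approach each other at rate $\kappa$. Hence, for a bounded input $u$ on $\R$, there is a unique solution $X[u,W]$ with at most linear growth at $-\infty$, and it is defined path by path. Subtracting two equations gives
\begin{equation}\label{eq:duhamel}
X_t[u,W]-X_t[u',W]=\int_0^\infty\zeta(s)\,(u_{t-s}-u'_{t-s})\,ds,\qquad \zeta(s)=e^{-\int_0^sq},
\end{equation}
for some function $q$ with values in $[\kappa,\kappa']$. With $L_0=\Lip(S)e^{\kappa\tau}$, it follows that
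\begin{equation}\label{eq:compare}
S(X_s[u,W])-S(X_s[u',W])\le L_0\av{(u-u')_+}_t\qquad\text{for }s\in[t-\tau,t].
\end{equation}
For a constant $a$, the process $Y^{i,a}=X[a,W^i]$ is stationary, with marginal density proportional to $\exp\big(2\sigma^{-2}(ax+\int_0^xf)\big)$. The \emph{transfer function} $F(a)=\E S(Y^{i,a}_0)$ is smooth and takes values in $(0,1)$. Its derivative $2\sigma^{-2}\mathrm{Cov}(S(Y^{i,a}_0),Y^{i,a}_0)$ is positive.

\paragraph{Initial conditions.} The network is started by a stimulus. A \emph{preparation} is a progressively measurable family of inputs $(u^i_t)_{t<0}$ with values in $[-A,A]$, and $X^i=X[u^i,W^i]$ at all times. For $t\ge0$, \eqref{eq:net} is a delay equation with Lipschitz coefficients and additive noise, so it is well posed path by path.

\paragraph{Typical configurations.} Let $\omega_d$ be the volume of the unit ball and $K$ the uniform density on it. The range of a micro-circuit is about $\eps=(v/(\omega_dN))^{1/d}$. We identify $\Gamma$ with $[0,1)^d$ and set $x_i=r_i/\eps$. For $\ell\in\{1/2,1/3,\dots\}$, the \emph{$\ell$-cells} are the cubes of the grid $\ell\mathbb Z^d$ contained in $[0,1/\eps)^d$. A cell is \emph{regular} if its number of neurons lies between $1-\ell$ and $1+\ell$ times the mean $v\ell^d/\omega_d$.

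\begin{lemma}\label{lem:config}
There are sets of configurations, called \emph{typical}, whose $\Pc$-probability tends to one and on which the following hold uniformly.
\begin{enumerate}[label=(\alph*)]
\item Every row and column of $(\chi_{ij})$ has sum at most $2N\beta$. Every neuron belongs to at most $Cv$ micro-circuits.
\item For every set $B$ of neurons and every $y\in[-1,1]^N$,
\[
\sum_{i\in B}\Big|\frac1{N\beta}\sum_j(\chi_{ij}-\beta)y_j\Big|\le(\beta v)^{-1/4}\max(|B|,v).
\]
\item The empirical measure of the locations converges weakly to Lebesgue measure. For each $\ell$, there are $o(N/v)$ irregular cells, and all but $o(N)$ neurons lie in regular cells.
\end{enumerate}
\end{lemma}

\begin{proof}
The degree bound follows from Chernoff's inequality and~\eqref{eq:scaling}. The second part of (a) is Stone's lemma~\cite{St}. Cover the space around $r_j$ by finitely many cones of opening less than $\pi/3$. In each cone, only the $v$ neurons closest to $j$ can have $j$ in their micro-circuit.

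In (b), by convexity, it is enough to bound $\sum_{i\in B}\sum_js_i(\chi_{ij}-\beta)y_j$ for signs $s_i,y_j$. There are $6^N$ choices of $(B,s,y)$. By Bernstein's inequality each violates the bound with probability at most $\exp(-N\sqrt{\beta v}/3)$.

For (c), a given cell, or the cell of a given neuron, is irregular with probability $o(1)$. Markov's inequality, the law of large numbers and a diagonal choice of tolerances give the claim.
\end{proof}

From now on the configuration is typical. By (a), $|u^i_t|\le A-1$ for $t\ge0$. In particular every stationary solution of the network equations is a prepared network, with its own past inputs as the preparation.

Suppose that $\ell$ is small and that the ball $B(x_i,2)$ is covered by regular cells. Counting cells shows that $\V(i)$ contains all neurons of $B(x_i,1-C\ell)$ and none outside $B(x_i,1+C\ell)$. For bounded Lipschitz $\varphi$ we deduce
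\begin{equation}\label{eq:riemann}
\Big|\frac1v\sum_{j\in\V(i)}\varphi(x_j)-K*\varphi(x_i)\Big|\le C\ell\,\big(\|\varphi\|_\infty+\Lip(\varphi)\big).
\end{equation}
It also follows that all but $o(N)$ micro-circuits have radius at most $2\eps$ in $\Gamma$.

\begin{definition}
A property of the network at time $t$ holds \emph{durably} if there is $c>0$ with the following property. For large $N$ and every typical configuration, there is an event depending only on the Brownian motions, of probability at least $1-e^{-cN}$, on which the property holds for all $t\in[0,e^{cN}]$ and all preparations.
\end{definition}

Finitely many durable properties hold durably together.

\section{Analysis of the stationary mean-field equation}\label{sec:mf}

For our network, the limit equation of~\cite{T} is
\[
d\bar X_t(r)=\Big(f(\bar X_t(r))+I(r)+\bar J\,\E S(\bar X_{t-\tau_s}(r))+\int J(r,r')\,\E S(\bar X_{t-\tau(r,r')}(r'))\,dr'\Big)dt+\sigma dW_t(r).
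\]
Its stationary solutions correspond to the solutions of~\eqref{eq:pattern}. We allow jumps in space: a \emph{pattern} is an almost everywhere continuous solution $m$ of~\eqref{eq:pattern}. Its input is $u_m=\bar Jm+H[m]$. We measure the distance from the network to $m$ by
\[
d_t(m)=\av{\|u-u_m\|}_t .
\]
By~\eqref{eq:duhamel}, $d_t(m)$ bounds $\frac1N\sum_i|X^i_t-Y^{i,u_m(r_i)}_t|$. This is the usual coupling distance between the neurons and independent copies of the mean-field process.

For $a\in\R$, the roots of $z=F(a+\bar Jz)$ are the critical points of
\[
E_a(z)=\int_0^z\big(s-F(a+\bar Js)\big)\,ds,\qquad z\in[0,1].
\]
Let $G^-(a)$ and $G^+(a)$ be the smallest and the largest \emph{global} minimizer of $E_a$. Put $U^\pm(a)=a+\bar JG^\pm(a)$, so that $F(U^\pm)=G^\pm$. For $a<a'$ the function $E_a-E_{a'}$ is strictly increasing, hence $G^+(a)\le G^-(a')$. Limits of minimizers are minimizers. Thus $G^-$ and $G^+$ are the left- and right-continuous versions of one nondecreasing function $G$. It jumps exactly when two global minimizers coexist, which is the equal-area condition. We say that $m$ \emph{obeys Maxwell's rule} if
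\begin{equation}\label{eq:maxwell}
G^-(H[m])\le m\le G^+(H[m])\quad\text{almost everywhere.}
\end{equation}

A field $h\in C^1(\Gamma)$ is \emph{nondegenerate} if two conditions hold. For each $a\in h(\Gamma)$, $E_a''>0$ at the global minimizers of $E_a$; and $\nabla h\neq0$ wherever $h$ is a jump point of $G$. By the implicit function theorem, $G$ is then piecewise $C^1$ near $h(\Gamma)$, with finitely many jumps. Define the finite measure
\[
\mu_h=G'(h)\,dr+\sum_a\big(G^+(a)-G^-(a)\big)\,|\nabla h|^{-1}\,\mathcal H^{d-1}\big|_{\{h=a\}},
\]
where $\mathcal H^{d-1}$ is surface measure. Using $h$ as a coordinate near each surface $\{h=a\}$, we obtain, for continuous $\rho$ and $\mathsf k$ and uniformly in $r$,
\begin{equation}\label{eq:linear}
\int\mathsf k(r,r')\big(G^\pm(h+s\rho)-G^+(h)\big)(r')\,dr'=s\int\mathsf k(r,r')\rho(r')\,\mu_h(dr')+o(s)\qquad(s\to0).
\end{equation}
Let $\Lambda(h)$ be the spectral radius on $C(\Gamma)$ of the operator $\mathcal L\rho=\int|J(\cdot,r')|\rho(r')\,\mu_h(dr')$.

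\begin{definition}
Let $m$ be a pattern and $h=H[m]$.
\begin{enumerate}[label=(\roman*)]
\item $m$ is \emph{stable} if $\sup\bar JF'(u_m)<1$ and the operator with kernel $|J(r,r')|\,\frac{F'(u_m(r'))}{1-\bar JF'(u_m(r'))}$ has spectral radius less than one on $C(\Gamma)$.
\item $m$ is \emph{robust} if $m=G^+(h)$, the field $h$ is nondegenerate, and $\Lambda(h)<1$.
\item $m$ has a \emph{misplaced front} if there are an open cube $Q$ and $a<\inf_Qh$ such that $m\ge G^-(a)$ on some ball in $Q$, and $m<G^-(a)$ on a subset of $Q$ of positive measure. The mirror situation, with $a>\sup_Qh$, $G^+$ and reversed inequalities, is also allowed.
\end{enumerate}
\end{definition}

Condition (i) is a linear stability condition for the mean-field equation that does not involve the delays. Condition (ii) also accounts for displacements of fronts, through the surface part of $\mu_h$. The mean-field equation does not see these displacements.

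\begin{example}
Let $f(x)=-x$ and let $S$ be the standard normal distribution function. Then $F(a)=S(a/\varsigma)$ with $\varsigma^2=1+\sigma^2/2$. For $\bar J>\varsigma\sqrt{2\pi}$, the micro-circuit is bistable on an interval of fields centered at $a_*=-\bar J/2$, and $a_*$ is the only jump of $G$.

Suppose that $I$ takes values inside this interval and that $J$ is small. By the contraction principle, every set $B$ with negligible boundary carries a stable pattern, on the upper branch in $B$ and on the lower branch outside. Maxwell's rule requires $\{h>a_*\}\subset B\subset\{h\ge a_*\}$ up to null sets. If $B$ is smooth, any boundary point with $h\ne a_*$ gives a misplaced front.
\end{example}

For bounded functions $w^-\le w^+$ and continuous functions $h^-\le h^+$, put
\[
H^\pm[w^-,w^+]=I+\int\big(J_+F(w^\pm)-J_-F(w^\mp)\big)\,dr',\qquad \Phi^\pm(h^-,h^+)=H^\pm[U^-(h^-),U^+(h^+)].
\]
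By the one-sided continuity of $G^\pm$, we have $\Phi^\pm(h^--\eta,h^++\eta)\to\Phi^\pm(h^-,h^+)$ uniformly as $\eta\downarrow0$.

Global minimality enters the dynamics through the next lemma, which provides a droplet that more than sustains itself. Minimizing an energy in a large ball is a classical way to build such subsolutions; see~\cite{BL}.

\begin{lemma}\label{lem:droplet}
Let $a\in\R$ and $\eta>0$. There are $\gamma,R>0$ and a Lipschitz function $\psi:\R^d\to[0,G^-(a)]$, vanishing outside $B(0,R)$, such that
\[
\psi(0)\ge G^-(a)-\eta,\qquad K*F(a+\bar J\psi)\ge\psi+\gamma\quad\text{on }\R^d .
\]
\end{lemma}

\begin{proof}
For $0<\gamma<F(a)$, set $F_\gamma(z)=F(a+\bar Jz)-\gamma$ on $[0,1]$, and extend it to an increasing homeomorphism of $\R$. Let $z_*$ be the smallest minimizer of $E_a(z)+\gamma z$. It is a fixed point of $F_\gamma$, it is at most $G^-(a)$, and it tends to $G^-(a)$ as $\gamma\to0$. Fix $\gamma$ with $z_*\ge G^-(a)-\eta/2$.

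Let $\Psi(z)=\int_0^zF_\gamma^{-1}-z^2/2$. Since $\Psi'(0)<0$, every minimizer of $\Psi$ on $[0,z_*]$ is a fixed point of $F_\gamma$. For a fixed point $p<z_*$ we have $\int_p^{z_*}(F_\gamma+F_\gamma^{-1})=z_*^2-p^2$, so
\[
\Psi(z_*)-\Psi(p)=\int_p^{z_*}\big(s-F_\gamma(s)\big)\,ds<0 .
\]
Thus $z_*$ is the only minimizer of $\Psi$ on $[0,z_*]$.

Let $B$ be a ball of radius $R'$. Among functions $0\le\phi\le z_*\mathbf 1_B$, minimize
\[
\mathcal E(\phi)=\int\Big(\int_0^{\phi(x)}F_\gamma^{-1}\Big)dx-\frac12\int\phi\,(K*\phi).
\]
A minimizer $\phi$ exists, because the first term is convex and the second is weakly continuous on $L^2(B)$. Decreasing $\phi$ shows that $\phi\le F_\gamma(K*\phi)$ almost everywhere on $\{\phi>0\}$. This inequality also holds where $\phi=0$. Hence $\psi=K*\phi$, which is Lipschitz and compactly supported, satisfies $\psi\le K*F(a+\bar J\psi)-\gamma$.

Suppose that $\psi\le z_*-\eta/2$ everywhere. Then $\phi\le p:=F_\gamma(z_*-\eta/2)<z_*$. Since $\int\phi\,(K*\phi)\le\int\phi^2$, we get $\mathcal E(\phi)\ge|B|\min_{[0,p]}\Psi$. But $\mathcal E(z_*\mathbf 1_B)=|B|\Psi(z_*)+O(R'^{\,d-1})$, which is smaller for large $R'$. So $\max\psi\ge G^-(a)-\eta$, and it remains to translate $\psi$.
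\end{proof}

\section{The long-time limit and Maxwell's rule}\label{sec:long}

Two difficulties arise on long time intervals. The sparse macro-circuit must be averaged in every micro-circuit and for every state that the network visits. Moreover, a single micro-circuit fails at a rate that is only exponentially small in $v$, so a union bound over space and time is useless. We treat these two points in turn.

\subsection{Macro-circuit averaging over exponential times}

\begin{lemma}\label{lem:macro}
Let $\gamma,M>0$ and $C_0=L_0\|J\|_\infty$. Let $w^-\le w^+$ be bounded, with $w^-$ lower and $w^+$ upper semicontinuous at almost every point. The following hold durably.
\begin{enumerate}[label=(\alph*)]
\item For every $r\in\Gamma$ and every set $B$ of at most $Mv$ neurons within distance $M\eps$ of $r$,
\[
\frac1v\sum_{i\in B}\big(|g^i_t-H_t(r)|+|g^i_t-H_t(r_i)|\big)\le\gamma .
\]
Moreover $\|g_t-H_t\|\le\gamma$.
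\item With $e=\gamma+C_0\av{\|\dist(u,[w^-,w^+])\|}_t$, we have on all of $\Gamma$
\[
H^-[w^-,w^+]-e\le H_t\le H^+[w^-,w^+]+e .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For inputs $u$ bounded by a fixed constant, $X[u,W^j]-Y^{j,0}$ is uniformly Lipschitz in time. Consider the oscillation of $S(X[u,W^j])$ over subintervals of $[n-\tau,n+1]$ of length $\Delta$. It is therefore bounded, for all such $u$, by a variable $\omega^j_n\in[0,1]$ that depends only on $W^j$ and whose mean tends to $0$ with $\Delta$. Given $\gamma'>0$, choose $\Delta$ so that this mean is at most $\gamma'/2$. By Hoeffding's inequality, $\|\omega_{\lfloor t\rfloor}\|\le\gamma'$ durably.

Let $y_j=J(r,r_j)S(X^j_{t-\tau(r,r_j)})$. For $i\in B$,
\[
|g^i_t-H_t(r)|\le\Big|\frac1{N\beta}\sum_j(\chi_{ij}-\beta)y_j\Big|+\frac{\|J\|_\infty}{N\beta}\sum_j\chi_{ij}\omega^j_{\lfloor t\rfloor}+O(\eps),
\]
and $|H_t(r)-H_t(r_i)|\le\|J\|_\infty\gamma'+O(\eps)$. Sum over $B$ and apply lemma~\ref{lem:config}(b) to $y$ and to $\omega_{\lfloor t\rfloor}$. This gives the first claim when $\gamma'$ is small. Summing it over regular cells gives the second.

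For (b), use~\eqref{eq:compare} to bound $S(X^j)$ by $S(Y^{j,w^\pm(r_j)})$, choosing the sign according to that of $J(r,r_j)$. The resulting terms are independent. Apply Hoeffding's inequality on a net of points $(r,t)$ of fixed mesh, and interpolate using the $\omega^j_n$. The expectations are bounded by $H^\pm[w^-,w^+]$ up to $o(1)$, by lemma~\ref{lem:config}(c) and the portmanteau theorem.
\end{proof}

\subsection{Local (micro-circuit) selection}\label{sec:local}

Fix $a$ and $\eta$, and let $\gamma,R,\psi$ be given by lemma~\ref{lem:droplet}. A \emph{box} is a cube of $\ell$-cells, made of a \emph{core} of $L^d$ cells and a margin $\lceil(R+3)/\ell\rceil$ cells wide. It is regular if all its cells are. We pack the grid with disjoint boxes. The cores of the regular boxes contain all neurons except a proportion $O(1/L)+o(1)$.

The \emph{sites} of a box are the centers of its core cells. Two sites are adjacent if their cells share a face. For a site $y$ of a regular box, put
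\[
\Nb(y)=\{j:|x_j-y|\le R+3\},\qquad a^y_j=a+\bar J\psi(x_j-y).
\]
Then $|\Nb(y)|\le Mv$, with $M$ independent of $L$. By~\eqref{eq:riemann} and lemma~\ref{lem:droplet}, we can fix $\ell$ so small that
\begin{equation}\label{eq:static}
\frac1v\sum_{j\in\V(i)}F(a^y_j)\ge\psi(x_i-y')+\frac\gamma2\qquad\text{whenever }|x_i-y|\le R+1,\ |y'-y|\le\sqrt d\,\ell .
\end{equation}
For these $i$ we have $\V(i)\subset\Nb(y)$. For all other $i$ we have $\psi(x_i-y')=0$.

\begin{proposition}\label{prop:local}
Let $a\in\R$ and $\eta>0$. There is $C$ such that the following holds durably. With at most $\eta N$ exceptions, $m^i_t\ge G^-(a)-\eta$ for every neuron $i$ that satisfies one of these conditions:
\begin{enumerate}[label=(\alph*)]
\item $t\ge e^{Cv}$, and $H_s(r_i)\ge a$ for all $s\in[t-e^{Cv},t]$;
\item $H_s(r_i)\ge a$ for all $s\in[0,t]$, and $u^j_s\ge U^-(a)$ whenever $s\in[-C,0)$ and $|r_j-r_i|\le C\eps$.
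\end{enumerate}
The mirror statement, with upper bounds on $H_s$ and $u^j_s$ by $a$ and $U^+(a)$ and conclusion $m^i_t\le G^+(a)+\eta$, also holds.
\end{proposition}

\begin{proof}
Replacing $X$ by $-X$ and $S(x)$ by $1-S(-x)$ gives equations of the same form, with $-g^i-\bar J$ in place of $g^i$. This exchanges the two statements, so we prove the first. In steps 1--4 we work in one regular box. The idea is that creating a droplet has a cost independent of $L$, while losing the box has a cost that grows with $L$.

\smallskip
\emph{Step 1: droplets spread.} Define the deficit of a site by
\[
D_y(t)=\frac1v\sum_{j\in\Nb(y)}\av{(a^y_j-u^j)_+}_t .
\]
It is at most $MA'/\kappa$, where $A'=|a|+\bar J+A$. Let $\theta=\gamma/(8L_0)$, and fix $T\ge1$ with $e^{-\kappa T}MA'/\kappa\le\theta/2$. \emph{Period} $n$ is the interval $[nT,(n+1)T]$. We use three terms.
\begin{itemize}
\item A site $y$ is \emph{occupied} at time $t$ if $D_y(t)\le\theta$.
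\item The box is \emph{fed} at time $t$ if $\frac1v\sum_{j\in\Nb(y)}(a-g^j_t)_+\le\kappa\theta/2$ for all its sites $y$.
\item A pair $(y,n)$ is \emph{bad} if $Z_{y,n}>\gamma/4$, where
\[
Z_{y,n}=\max_{i:\,|x_i-y|\le R+1}\ \sup_{t\in[nT,(n+1)T]}\ \frac1v\sum_{j\in\V(i)}\Big(F(a^y_j)-S\big(Y^{j,a^y_j}_{t-\tau_{ij}}\big)\Big).
\]
\end{itemize}
Suppose that $y$ is occupied at time $nT$, that $(y,n)$ is not bad, and that the box is fed during period $n$. As long as $D_y(t)\le2\theta$, \eqref{eq:compare} and~\eqref{eq:static} give
\[
m^i_t\ge\psi(x_i-y')\qquad\text{for all $i$ and all }|y'-y|\le\sqrt d\,\ell ,
\]
since $\gamma/2-Z_{y,n}-L_0D_y(t)\ge0$. Let $y'$ be a site equal or adjacent to $y$. Then $(a^{y'}_j-u^j_t)_+\le(a-g^j_t)_+$, and so
\[
\dot D_{y'}\le-\kappa D_{y'}+\kappa\theta/2 .
\]
Consequently $D_y$ stays below $\theta$ throughout the period, and $y$ and its neighbors are occupied at time $(n+1)T$. Taking $y'=x_i$, we also find $m^i_t\ge\psi(0)$ in the cell of $y$; this needs the box to be fed only up to time $t$. The only properties of the inputs used here are $u^j\ge-A$ and, for $t\ge0$, $u^j_t\ge\bar Jm^j_t+g^j_t$.

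\smallskip
\emph{Step 2: bad pairs are rare.} We claim that there is $c_1>0$, independent of $L$ and $k$, such that
\begin{equation}\label{eq:peierls}
\P(k\text{ given distinct pairs are all bad})\le e^{-c_1kv}.
\end{equation}
Cut the period into short intervals, on each of which the expected oscillation of $S(Y^{j,a^y_j})$ is at most $\gamma/32$. Hoeffding's inequality and a union bound over these intervals and the $O(v)$ neurons $i$ give $\E Z_{y,n}\le\gamma/8$.

Adding $\int\xi^j$ to $W^j$ amounts to adding $\sigma\xi^j$ to the input. By~\eqref{eq:duhamel}, this changes $Z_{y,n}$ by at most
\[
\frac Cv\sum_{j\in\Nb(y)}\av{|\xi^j|}_{(n+1)T}.
\]
Each neuron belongs to a bounded number of sets $\Nb(y)$. By the Cauchy--Schwarz inequality, the squares of these changes, summed over all $(y,n)$, are at most $C\|\xi\|_{L^2}^2/v$, where $\|\xi\|_{L^2}^2=\sum_j\int|\xi^j_t|^2dt$. A sum of $k$ distinct $Z_{y,n}$ is therefore $\sqrt{Ck/v}$-Lipschitz for the Cameron--Martin norm. A $\lambda$-Lipschitz functional exceeds its mean by $x$ with probability at most $e^{-x^2/(2\lambda^2)}$, see~\cite{Le}. Taking $x=k\gamma/8$ proves~\eqref{eq:peierls}.

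\smallskip
\emph{Step 3: a full box stays almost full.} Let $V_n$ be the number of unoccupied sites at time $nT$, and $b_n$ the number of bad pairs in period $n$. The graph of sites is connected. So, while the box is fed, step 1 gives
\[
V_{n+1}\le(V_n+b_n-1)_+\qquad\text{if }V_n+b_n<L^d .
\]
Call a range of at least $k$ periods \emph{calm} if any $k$ consecutive periods in it contain fewer than $k$ bad pairs. Suppose that $L^d>2k$ and that $V$ vanishes at some period of a calm range. From then on, $V_n$ is at most the largest of the sums $\sum_{q=p}^{n-1}(b_q-1)$, which is at most $k$. Hence $V_n+b_n\le2k$ in the rest of the range. By step 1,
\begin{equation}\label{eq:full}
m^i_t\ge\psi(0)\ge G^-(a)-\eta\quad\text{in all core cells except at most }2k .
\end{equation}

\smallskip
\emph{Step 4: nucleation.} Fix a site $y_0$. Let $\xi^j_p(t)=A'/\sigma$ for $j\in\Nb(y_0)$ and $t$ in period $p$, and $\xi^j_p(t)=0$ otherwise. Then $\|\xi_p\|_{L^2}^2\le C_1v$, with $C_1$ independent of $L$. Choose $k$ with $c_1k\ge C_1+4$. Then choose $L$ so large that $L^d>2k$, and that the margins together with any $2k$ cells per regular box hold at most $\eta N/3$ neurons. Put $n_0=\lceil e^{(C_1+2)v}\rceil$ and $n_1=n_0+L^d$. By~\eqref{eq:peierls}, a range of $n_1+1$ periods fails to be calm with probability at most
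\[
(n_1+1)(kL^d)^ke^{-c_1kv}\le e^{-v}.
\]

Let $n\ge n_1$, and let $p$ run over the $n_0$ integers in $[n-n_1,n-L^d)$. Let $\mathcal G_p$ be the set of noises for which the range $[n-n_1,n]$ is calm and periods $p+1,\dots,p+L^d$ contain no bad pair. Define
\[
\mathcal R_n=\bigcup_p\Big\{W-\textstyle\int\xi_p\in\mathcal G_p\Big\}.
\]
To bound its probability we use the second moment argument of signal detection~\cite{IS}. Let $\Q$ be the law of $W+\int\xi_p$, with $p$ chosen uniformly. Then $\Q(\mathcal R_n)\ge\min_p\P(\mathcal G_p)$. By the Cameron--Martin formula, $d\Q/d\P$ is an average of $n_0$ independent variables of mean one and second moment at most $e^{C_1v}$. Hence $\Q$ is within $e^{-v}$ of $\P$ in total variation, and
\[
\P(\mathcal R_n)\ge1-2e^{-v}-L^{2d}e^{-c_1v}\ge1-e^{-c_2v}.
\]

Suppose that $\tilde W=W-\int\xi_p$ lies in $\mathcal G_p$. We have $X^j=X[u^j+\sigma\xi^j_p,\tilde W^j]$, and the new inputs are larger than the old ones. Steps 1 and 3 therefore apply to this representation of the same trajectories. During period $p$, the new inputs on $\Nb(y_0)$ are at least $a^{y_0}_j$. So $y_0$ is occupied at the end of that period, and all sites are occupied $L^d$ periods later. We conclude that on $\mathcal R_n$, \eqref{eq:full} holds at any time $t$ of period $n$ such that the box is fed during $[(n-n_1)T,t]$.

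For $n<n_1$, let $\mathcal R_n$ be the event that the range $[0,n_1]$ is calm. If $u^j\ge U^-(a)$ in the box during $[-T,0)$, all sites are occupied at time $0$. Then~\eqref{eq:full} again holds on $\mathcal R_n$, provided the box is fed during $[0,t]$.

\smallskip
\emph{Step 5: independence of the boxes.} The event $\mathcal R_n$ depends only on the Brownian motions of the neurons in the box. There are $O(N/v)$ regular boxes, each with $O(v)$ neurons. The probability that the boxes where $\mathcal R_n$ fails hold more than $\eta N/3$ neurons is thus at most
\[
2^{CN/v}\,\big(e^{-c_2v}\big)^{c\eta N/v}\le e^{-c_3N}.
\]
We take a union bound over $n\le e^{c_3N/2}$. Choose $C$ larger than $C_1+3$, than $T$, and than the diameter of a box. If a neuron $i$ of a regular box satisfies (a) or (b), then lemma~\ref{lem:macro}(a) with $r=r_i$ shows that the box is fed over the required interval. The proposition follows from~\eqref{eq:full}.
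\end{proof}

\subsection{The multiscale selection result}

\begin{theorem}\label{thm:rule}
Assume~\eqref{eq:scaling} and (H1)--(H3). For every $\eta>0$ there is $C$ such that the following holds durably. If $t\ge e^{Cv}$, all but $\eta N$ neurons satisfy
\[
G^-\Big(\min_{s\in[t-e^{Cv},t]}H_s(r_i)-\eta\Big)-\eta\ \le\ m^i_t\ \le\ G^+\Big(\max_{s\in[t-e^{Cv},t]}H_s(r_i)+\eta\Big)+\eta .
\]
\end{theorem}

\begin{proof}
Apply both parts of proposition~\ref{prop:local} to the finitely many levels $a\in\eta\mathbb Z$ with $|a|\le A+\eta$. Use as tolerance $\eta$ divided by twice the number of levels. For each neuron, take the nearest levels below the minimum and above the maximum.
\end{proof}

The next lemma feeds this information back into the macro-circuit.

\begin{lemma}\label{lem:loop}
Let $h^-\le h^+$ be continuous, let $\eta>0$, and put $w^\pm=U^\pm(h^\pm\pm\eta)$. There is $C$ such that, durably,
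\begin{equation}\label{eq:loop}
\begin{gathered}
\av{\|\dist(u,[w^-,w^+])\|}_t\le\eta,\\
\Phi^-(h^--\eta,h^++\eta)-\eta\le H_t\le\Phi^+(h^--\eta,h^++\eta)+\eta,
\end{gathered}
\end{equation}
in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $t\ge e^{Cv}$, and $h^-\le H_s\le h^+$ for $s\in[t-e^{Cv},t]$;
\item $h^-\le H_s\le h^+$ for $s\in[0,t)$, and $U^-(h^-)\le u_s\le U^+(h^+)$ for $s\in[-C,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply proposition~\ref{prop:local}, with a small tolerance, to finitely many levels in $\frac\eta2\mathbb Z$. For neuron $i$ use a level in $[h^-(r_i)-\eta,h^-(r_i)-\eta/2]$, and symmetrically from above. In case (b), the condition on the preparation follows from the uniform continuity of $h^\pm$. Together with lemma~\ref{lem:macro}(a), this makes $\|\dist(u_s,[w^-,w^+])\|$ as small as we wish on an interval ending at $t$. By increasing $C$ we make this interval as long as we wish. This proves the first bound, with any tolerance on its right-hand side. The second follows from lemma~\ref{lem:macro}(b).
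\end{proof}

Starting from $h^\pm_0=\pm A$, define $h^\pm_{n+1}=\Phi^\pm(h^-_n,h^+_n)$. These sequences are monotone and equi-Lipschitz, so they converge uniformly.

\begin{corollary}\label{cor:unique}
Suppose that $h^-_n$ and $h^+_n$ have the same limit $h$, and that $G^-(h)=G^+(h)$ almost everywhere. For $J\ge0$, this holds whenever~\eqref{eq:maxwell} has a unique measurable solution up to null sets. Then for every $\eta>0$ there is $C$ such that, durably, $d_t(G^+(h))\le\eta$ if $t\ge e^{Cv}$.
\end{corollary}

\begin{proof}
By induction on $n$ and lemma~\ref{lem:loop}(a), for every $n$ and $\eta'>0$ there is $C$ such that, durably, $h^-_n-\eta'\le H_t\le h^+_n+\eta'$ if $t\ge e^{Cv}$. Apply the lemma once more, with $h^\pm=h\pm\eta'$ and tolerance $\eta'$. We conclude because $\limsup\|w^+-w^-\|\le\int(w^+-w^-)$, which tends to $0$ with $\eta'$. For $J\ge0$, the limits $h^\pm_\infty$ of the two sequences satisfy $h^\pm_\infty=H[G^\pm(h^\pm_\infty)]$. Both functions $G^\pm(h^\pm_\infty)$ then solve~\eqref{eq:maxwell}, so uniqueness gives the hypothesis.
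\end{proof}

\subsection{Lifetimes of patterns}

Prepare the network in a pattern $m$, by taking $u_t=u_m$ for $t<0$. The neurons are then initially independent, with the stationary mean-field law. The \emph{lifetime} of $m$ is $T_\eta=\inf\{t\ge0:d_t(m)>\eta\}$.

\begin{theorem}\label{thm:life}
Assume~\eqref{eq:scaling} and (H1)--(H3). Let $m$ be a pattern and let $\eta>0$ be small enough. There are $c,C>0$ such that the following hold with $\Pc\otimes\P$-probability tending to one.
\begin{enumerate}[label=(\roman*)]
\item If $m$ is robust, then $T_\eta\ge e^{cN}$. More precisely, there is $T_0$ such that, durably, $d_t(m)\le\eta$ for every preparation equal to $u_m$ on $[-T_0,0)$.
\item If $m$ does not obey Maxwell's rule, then $T_\eta\le e^{Cv}$.
\item If $m$ has a misplaced front and $v\ge C\log N$, then $T_\eta\le C(N/v)^{1/d}$.
\item If $m$ is stable, then $T_\eta\ge\min\big(e^{cv},c(N/v)^{1/d}\big)$. If it is also continuous, then $T_\eta\ge e^{cv}$.
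\end{enumerate}
\end{theorem}

\begin{proof}
Let $h=H[m]$. By lemma~\ref{lem:macro}(b), durably,
\begin{equation}\label{eq:close}
d_t(m)\le\eta\quad\Longrightarrow\quad|H_t-h|\le(C_0+1)\eta\ \text{ on }\Gamma .
\end{equation}

(i) Take $\lambda\in(\Lambda(h),1)$ and $\rho=\sum_{n\ge0}\lambda^{-n}\mathcal L^n1$, so that $\mathcal L\rho\le\lambda\rho$. Let $h^\pm=h\pm s\rho$. By~\eqref{eq:linear}, $\Phi^\pm(h^-,h^+)=h\pm s\mathcal L\rho+o(s)$. For small $s$, these two functions lie strictly between $h^-$ and $h^+$. The same is then true of the bounds on $H_t$ in~\eqref{eq:loop}, if we use a small enough tolerance $\eta'\le s$.

By lemma~\ref{lem:loop}(b), the continuous field $H_t$ starts strictly between $h^-$ and $h^+$, and there can be no first time at which it touches either. So~\eqref{eq:loop} holds durably. Hence
\[
d_t(m)\le\eta'+\|w^+-w^-\|/\kappa=O(s)+o(1),
\]
which is less than $\eta$ for small $s$.

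(ii) Apply lemma~\ref{lem:loop}(a) with $h^\pm=h\pm(C_0+1)\eta$. If $T_\eta>e^{Cv}$, then~\eqref{eq:close} and~\eqref{eq:loop} give $\|\dist(u_m,[w^-,w^+])\|\le2\kappa\eta$. The lower limit of the left-hand side is at least $\int\dist(u_m,[w^-,w^+])$. Since~\eqref{eq:maxwell} fails, this integral has a positive limit as $\eta\to0$. This is a contradiction for small $\eta$.

(iii) By symmetry, assume that $a<\inf_Qh$ as in the definition. After a translation, assume that $Q\subset[0,1)^d$. Choose $\eta'>0$ and a closed cube $Q'\subset Q$ that contains part of the ball in its interior and satisfies $\int_{Q'}(G^-(a)-\eta'-m)_+>0$. Use the droplet for $(a,\eta')$, and a single box inside $Q$ whose core covers $Q'$. Thus $L=O(1/\eps)$.

Let $v\ge C\log N$ with $C$ large. By Chernoff's inequality and~\eqref{eq:peierls}, with probability tending to one the box is regular and has no bad pair in its first $dL+1$ periods. Before time $T_\eta$ the box is fed, by~\eqref{eq:close} and lemma~\ref{lem:macro}(a). Some site of the ball is occupied at time $0$.

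By step 1 of proposition~\ref{prop:local}, all sites are occupied after $dL$ periods, unless $T_\eta$ has already occurred. During the next period, $m^i_t\ge G^-(a)-\eta'$ on $Q'$ and $\|g_t-h\|\le(C_0+2)\eta$. Hence $\|u_t-u_m\|\ge c-(C_0+2)\eta$, with $c>0$ independent of $\eta$. For small $\eta$ this forces $T_\eta\le(dL+1)T$.

(iv) As in (i), there are $\lambda<1$ and a continuous $\rho>0$ that the operator in the definition of stability maps below $\lambda\rho$. Put
\[
w^\pm=u_m\pm\frac{s\rho}{1-\bar JF'(u_m)} .
\]
Taylor's formula gives $\bar JF(w^+)+H^+[w^-,w^+]\le w^+-(1-\lambda)s\rho+O(s^2)$, and a symmetric lower bound. We can therefore fix $s$ and $\gamma>0$ so that $|w^\pm-u_m|\le\kappa\eta/2$ and
\begin{equation}\label{eq:barrier}
\bar JF(w^+)+H^+[w^-,w^+]\le w^+-5\gamma,\qquad \bar JF(w^-)+H^-[w^-,w^+]\ge w^-+5\gamma .
\end{equation}
Let $e^j_t=\dist(u^j_t,[w^-(r_j),w^+(r_j)])$ and $D_i(t)=\frac1v\sum_{j\in\V(i)}\av{e^j}_t$. Fix a horizon $t_*\ge1$. Call $i$ \emph{defective} if one of the following occurs, for either sign:
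\begin{itemize}
\item $\V(i)$ is not contained in $B(r_i,2\eps)$;
\item $\bar J\big|\frac1v\sum_{j\in\V(i)}\big(S(Y^{j,w^\pm(r_j)}_{t-\tau_{ij}})-F(w^\pm(r_j))\big)\big|>\gamma$ for some $t\in[0,t_*]$;
\item $\bar JF(w^\pm)$ oscillates by more than $\gamma$ on $B(r_i,2\eps)$.
\end{itemize}
By the Chernoff and Hoeffding inequalities, the first two events have probability at most $Ct_*e^{-c'v}$. This remains true if we condition on the locations of two neurons.

Fix $\delta\in(0,\eta/2)$ with $C_0\delta\le\gamma$. We work up to time $t_*$, and stop when $\av{\|e\|}_t$ first reaches $\delta$. Let $t_i$ be the first time at which $D_i$ reaches $\theta=\gamma/(\bar JL_0)$. If $j$ is not defective and $t\le t_j$, then~\eqref{eq:compare}, lemma~\ref{lem:macro}(b) and~\eqref{eq:barrier} give
\begin{equation}\label{eq:sound}
e^j_t\le|g^j_t-H_t(r_j)| .
\end{equation}
Suppose that $\V(i)$ contains no defective neuron. By lemma~\ref{lem:macro}(a), $D_i\le\theta/2$ until time $\min_{j\in\V(i)}t_j$. Since $\dot D_i$ is bounded, $t_i\ge\min_{j\in\V(i)}t_j+c$. Iterating, $t_i\le t_*$ is possible only within distance $C\eps t_*$ of a defective neuron.

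Defects of the first two kinds thus affect an expected proportion at most $Cvt_*^{d+1}e^{-c'v}$ of the neurons. This tends to zero if $t_*\le e^{cv}$ with $c$ small. Defects of the third kind do not occur if $m$ is continuous. In general they affect an arbitrarily small proportion if $\eps t_*$ is small enough, because $w^\pm$ are almost everywhere continuous. By~\eqref{eq:sound} and lemma~\ref{lem:macro}(a), $\av{\|e\|}_t$ then stays below $\delta/2$. So we never stop before $t_*$, and $d_t(m)\le\eta/2+\delta<\eta$ on $[0,t_*]$.
\end{proof}

\section{Excitatory macro-circuits and the stationary regime}\label{sec:capture}

We now add an assumption of positivity and hyperbolicity.
\begin{enumerate}[label=(H4)]
\item $J>0$. The equation $h=H[G^+(h)]$ has finitely many solutions, and each is nondegenerate with $\Lambda(h)\ne1$.
\end{enumerate}
In the example of section~\ref{sec:mf} with $I$ and $J>0$ constant, the equation is $h=I+JG^+(h)$ and $\Lambda(h)=JG'(h)$. There (H4) holds for all but finitely many values of $I$.

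\begin{theorem}\label{thm:capture}
Assume~\eqref{eq:scaling} and (H1)--(H4). For every $\eta>0$ there is $c>0$ with the following property. For every $\delta>0$, all large $N$, every typical configuration and every preparation,
\[
\sup_{t\ge e^{\delta N}}\P\Big(\min_{m\ \mathrm{robust}}d_t(m)>\eta\Big)\le e^{-cN}.
\]
The same bound holds at all times for every stationary solution of the network.
\end{theorem}

As in the theory of Freidlin and Wentzell~\cite{FW}, the main task is to steer the network to a robust pattern at a small cost. We must do this uniformly in the dimension. Write the synaptic weights as
\[
p_{ij}=\frac{\bar J}v\mathbf 1_{j\in\V(i)}+\frac{\chi_{ij}J(r_i,r_j)}{N\beta}\ge0 .
\]
Their row and column sums are bounded, by lemma~\ref{lem:config}(a). For a deterministic path $u$ in $[-A,A]^N$, define
\[
\M_t[u]^i=I(r_i)+\sum_jp_{ij}\,\E S\big(X_{t-\tau_{ij}}[u^j,W^j]\big).
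\]
This operator is causal and monotone, and it commutes with time shifts. By~\eqref{eq:compare},
\begin{equation}\label{eq:gronwall}
\|(\M_t[u]-\M_t[u'])_+\|\le C\av{\|(u-u')_+\|}_t ,
\end{equation}
and the same holds separately for its micro-circuit and macro-circuit parts. Given a past $(u_t)_{t<0}$ and a constant $|b|\le1$, the equation $u_t=\M_t[u]+b$ has a unique solution for $t\ge0$. By Gronwall's lemma, sub- and supersolutions stay ordered. On bounded intervals they do so up to $o(1)$ if the hypotheses hold up to $o(1)$ in $\|\cdot\|$.

For a constant path $z$, lemma~\ref{lem:config}(b), applied in each regular cell, gives
\begin{equation}\label{eq:Mstatic}
\M[z]^i=\frac{\bar J}v\sum_{j\in\V(i)}F(z^j)+I(r_i)+\frac1N\sum_jJ(r_i,r_j)F(z^j)
\end{equation}
up to an error that is $o(1)$ in $\|\cdot\|$, uniformly in $z$. The \emph{cost} of a path on $[0,T]$ is
\[
\int_0^T\frac1N\sum_i|u^i_t-\M_t[u]^i|^2\,dt .
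\]

\begin{lemma}\label{lem:control}
Assume (H4), and let $\delta,T_0>0$. There is $T$ such that, for large $N$, every past can be continued on $[0,T]$ by a path of cost at most $\delta$ that equals $u_m$ on $[T-T_0,T]$, for some robust pattern $m$.
\end{lemma}

\begin{proof}
We begin with a gluing rule. Suppose that the past of a path is changed by an amount $\varrho$, measured by $\av{\|\cdot\|}_0$. By~\eqref{eq:gronwall}, $\M_t$ changes by at most $C\varrho e^{-\kappa t}$. All terms are bounded, so the cost changes by at most $C\varrho$.

In particular, prolonging the final stay at $u_m$ by a bounded time costs at most $Ce^{-\kappa T_0}+o(1)$. Since we may enlarge $T_0$, it is enough to find paths of duration \emph{at most} $T$. Suppose that no $T$ works. Then, along a subsequence, there are typical configurations, pasts and times $T_N\to\infty$ for which no suitable path has duration at most $T_N$.

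\smallskip
\emph{Conventions.} A \emph{state} is a sequence $z=(z_N)$ of vectors in $[-A,A]^N$, defined along a further subsequence. We always extract so that $\frac1N\sum_jF(z^j)\delta_{r_j}$ converges weakly. The limit has a density $m$, the \emph{profile} of $z$. We call $H[m]$ the \emph{field} of $z$ and $\int m$ its \emph{mass}. Write $z\preceq z'$ if $\|(z-z')_+\|\to0$. If $z\preceq z'$, then $\limsup\|z-z'\|$ is at most a constant times the difference of the masses, because $F'>0$.

A state $z$ with field $h$ is
\begin{itemize}
\item a \emph{subequilibrium} if $z\preceq\M[z]$, and an \emph{equilibrium} if $\|z-\M[z]\|\to0$;
\item \emph{low} if $z\preceq U^+(h+\eta)$ for every $\eta>0$;
\item \emph{accessible at cost $\alpha$} if the given pasts have continuations of duration $o(T_N)$ for which the cost, plus the final value of $\av{\|u-z\|}$, has upper limit at most $\alpha$.
\end{itemize}
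We say \emph{accessible} when $\alpha=0$. We write $z\leadsto z'$ if $z'$ is accessible from the constant past $z$. By the gluing rule, this relation is transitive and preserves accessibility.

We use the following diagonal argument several times. Let $z^{(k)}$ be equilibria, accessible at costs that tend to zero. Take one term from each, far enough along the sequence. After extraction we obtain an accessible equilibrium, whose profile is a weak limit of the profiles of the $z^{(k)}$. The fields converge uniformly, so the new state is low if all $z^{(k)}$ are. Countably many order relations that hold for $z^{(k)}$ up to errors vanishing as $k\to\infty$ can be preserved in the same way.

To reach a contradiction, it suffices to show that $u_m$ is accessible for some robust $m$.

\smallskip
\emph{Step 1: some equilibrium is accessible.} This is a dimension-free relative of Hirsch's generic convergence theorem~\cite{Hi}. We compare a solution with its time dilations, in the spirit of B\'enilan and Crandall~\cite{BC}.

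Let $u^b$ solve $u_t=\M_t[u]+b$ with the given past. For $\lambda\in[1-\alpha,1]$, with $\alpha\le1/2$, let $\varphi(t)=\lambda t$ for $t\ge0$ and $\varphi(t)=t$ for $t<0$. Put $\tilde u_t=u^b_{\varphi(t)}$. For $t\ge0$ and $\tau'\in[0,\tau]$, a change of variables gives, in each coordinate,
\[
\Big|\int_0^s\big(\tilde u_{t-\tau'-s'}-u^b_{\lambda t-\tau'-s'}\big)\,ds'\Big|\le C\alpha(1+s).
\]
Drive two neurons by these two inputs and the same noise. Integrate by parts in~\eqref{eq:duhamel}, using $|\zeta'(s)|\le\kappa'e^{-\kappa s}$. This yields $|\M_t[\tilde u]-\M_{\lambda t}[u^b]|\le C_2\alpha$ in each coordinate. By comparison,
\[
u^{b-C_2\alpha}_t\le u^b_{\lambda t}\le u^{b+C_2\alpha}_t .
\]
Take $\alpha=n^{-4}$ and $t=n^5$. Consider the $n$ values $b=(2k-1)C_2\alpha$, $1\le k\le n$. The norms $\|u^{b+C_2\alpha}_t-u^{b-C_2\alpha}_t\|$ telescope, so one of them is at most $2A/n$. For that $b$, we have $\|u^b_s-u^b_t\|\le2A/n$ for all $s\in[t-n,t]$. The cost is $b^2t\le4C_2^2/n$. Letting $n\to\infty$ slowly with $N$, the vectors $u^b_t$ form an accessible equilibrium.

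\smallskip
\emph{Step 2: if $z$ is a subequilibrium, then $z\leadsto z'$ for an equilibrium $z'\succeq z$, which is low if $z$ is.} Let $u_t=\M_t[u]$ with constant past $z$. Compare $u$ first with $z$, and then with its own time shifts. This gives $z\preceq u_s\preceq u_t$ for $s\le t$, uniformly on bounded intervals.

The masses of the states $u_n$, $n\in\mathbb N$, increase to a limit, and their fields increase uniformly to a field $h'$. Hence $\limsup_N\sup_{s\in[n,2n]}\|u_s-u_{2n}\|$ tends to $0$ as $n\to\infty$. If $n\to\infty$ slowly with $N$, then $z'=u_{2n}$ is an equilibrium with field $h'$, and $z\leadsto z'$.

Assume that $z$ is low. For all but countably many $\eta>0$, the function $w=U^+(h'+\eta)$ is almost everywhere continuous. Since $w=h'+\eta+\bar JF(w)$, we then have
\[
w\succeq h'+\frac{\bar J}v\sum_{j\in\V(\cdot)}F(w(r_j)).
\]
For $s\le n$, the macro-circuit part of $\M_s[u]$, including $I$, is $\preceq h'$. This follows from $u_s\preceq u_n$, \eqref{eq:gronwall} and~\eqref{eq:Mstatic}. Since $z\preceq w$, comparison for the micro-circuit part gives $u_n\preceq w$ for every $n$. So $z'$ is low if $n$ grows slowly enough.

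\smallskip
\emph{Step 3: in step 2 we may also require $z'\succeq U^-(h-\eta)$ for all $\eta>0$, where $h$ is the field of $z$.} Fields only increase in step 2, so we may assume that $z$ is an equilibrium. Fix $a$, $\eta$ and a cube $Q$ on which $h>a$. Then $z\succeq a$ on $Q$. Use the boxes of section~\ref{sec:local}. In each regular box inside $Q$, choose one site $y$ and replace $z^j$ by $\max(z^j,a^y_j)$.

This changes $z$ by $O(L^{-d})+o(1)$. The result is a subequilibrium, by~\eqref{eq:static} and~\eqref{eq:Mstatic}. It is low if $z$ is, because $a^y_j\le U^-(a)$. Step 2 leads from it to an equilibrium $\hat z$, which is accessible from $z$ at cost $O(L^{-d})$.

For any site $y$, put $D_y=\frac1v\sum_{j\in\Nb(y)}(a^y_j-\hat z^j)_+$. Since $\hat z$ is an equilibrium with field at least $a$ on $Q$, \eqref{eq:static} gives
\[
\hat z^i\ge a+\bar J\psi(x_i-y')-CD_y-e^i\qquad\text{for $i$ in the box and }|y'-y|\le\sqrt d\,\ell,
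\]
where $e\ge0$ and $\|e\|\to0$. Therefore $D_{y'}\le CD_y+\frac1v\sum_{j\in\Nb(y')}e^j$ for adjacent sites. At the chosen sites, the average of $D_y$ over the boxes tends to zero. As $L$ is fixed, the same holds at every site. Taking $y'=x_i$ shows that $\hat z\succeq U^-(a)-\bar J\eta$ on the cores.

Let $L\to\infty$ and use the diagonal argument. We obtain this bound on all of $Q$, at zero cost. Repeat the construction successively for all rational $a,\eta$ and all rational cubes on which $h>a$, and take a diagonal once more. This proves step 3.

\smallskip
\emph{Step 4: an extremal equilibrium.} By step 1 and the diagonal argument, some accessible equilibrium $z$ has minimal mass. Let $h$ be its field. The mirror versions of steps 2 and 3 give an accessible equilibrium $z'\preceq z$ with $z'\preceq U^+(h+\eta)$ for all $\eta>0$. By minimality $\|z-z'\|\to0$, so $z$ is low.

Low accessible equilibria therefore exist. From now on, let $z$ be one of \emph{maximal} mass among them, with profile $m$ and field $h$. The gluing rule and the diagonal argument show:
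\begin{quote}
$(*)$ If $y_k$ are states with $\lim_k\limsup_N\|y_k-z\|=0$, and $y_k\leadsto y'_k$ for low equilibria $y'_k$, then the upper limit of the masses of the $y'_k$ is at most $\int m$.
\end{quote}
By step 3 and maximality,
\begin{equation}\label{eq:sandwich}
U^-(h-\eta)\preceq z\preceq U^+(h+\eta)\quad\text{for all }\eta>0 .
\end{equation}
Hence $G^-(h)\le m\le G^+(h)$ almost everywhere.

We claim that $m=G^+(h)$ almost everywhere. Otherwise, for some jump point $a$, the set $E=\{h=a,\ m<G^+(a)\}$ has positive measure. Let $B$ be an arbitrarily small ball with $|B\cap E|>0$, and put
\[
\gamma=(\min J)\int_{B\cap E}\big(G^+(a)-m\big)>0 .
\]
Choose $\eta\in(0,\gamma)$ such that $O=B\cap\{h>a-\eta\}$ has a negligible boundary. Let $y=\max(z,U^+(a))$ on $O$, and $y=z$ elsewhere. The field of $y$ is at least $h+\gamma$, which exceeds $a$ on $O$. So $y$ is a low subequilibrium. Step 3 leads from $y$ to a low equilibrium with profile at least $G^-(h+\gamma/2)\ge G^+(h)$. Shrinking $B$ contradicts $(*)$.

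Thus $h=H[G^+(h)]$. By (H4), $h$ is nondegenerate, and~\eqref{eq:sandwich} gives $\|z-U^+(h)\|\to0$. It remains to exclude $\Lambda(h)>1$.

Suppose that $\Lambda(h)>1$. The operator $\mathcal L$ is compact and positive. By the Krein--Rutman theorem it has a nonnegative eigenfunction $\rho$ for $\Lambda(h)$, and $\rho>0$ because $J>0$. By~\eqref{eq:linear}, there are $\lambda>1$ and $s_0>0$ such that
\[
H[G^-(h+s\rho)]\ge h+\lambda^2s\rho\qquad\text{for }0<s\le s_0 .
\]
For all but countably many such $s$, the function $y=U^-(h+s\rho)$ is almost everywhere continuous. It is then a low subequilibrium, at distance $O(s)$ from $z$. Step 3 leads from $y$ to a low equilibrium above $U^-(h+\lambda s\rho)$. Finitely many repetitions lead above $U^-(h+s_0\rho)$. The mass is then at least $\int G^-(h+s_0\rho)>\int m$. Letting $s\to0$ contradicts $(*)$.

So $\Lambda(h)<1$. The pattern $G^+(h)$ is robust, and its input is accessible.
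\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:capture}]
Choose $T_0$ and $c$ in theorem~\ref{thm:life}(i) so that they work for all of the finitely many robust patterns. Let $\mathcal G_s$ be the corresponding event for the noise, with the origin of time moved to $s$. The segment $(X_{s'})_{s'\in[s-\tau,s]}$ is a Markov process. Call a segment \emph{captured} if the network started from it satisfies the following with probability at least $1-e^{-cN/4}$: for some robust $m$,
\[
\int_0^te^{-\kappa(t-s)}\|u_s-u_m\|\,ds\le\eta\qquad\text{for all }t\le e^{cN}.
\]
We may assume that $\delta<c/4$. We claim that there is $T$ such that, for every $s\ge0$,
\begin{equation}\label{eq:trial}
\P\big(\text{the segment at time $s+T$ is captured}\mid\mathcal F_s\big)\ge e^{-\delta N/2}
\end{equation}
outside an event of probability $2e^{-cN/2}$.

Take $s=0$. We discard the pasts for which $\P(\mathcal G_T^c\mid\mathcal F_0)>e^{-cN/2}$, and those for which $\|X_0\|$ exceeds a large constant. Since $|X^j_0|\le|Y^{j,0}_0|+A/\kappa$, the discarded pasts have probability at most $2e^{-cN/2}$. Condition on one of the others.

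Given a deterministic path $u$, let $\Q$ be the law under which the neurons receive $u$ during $[0,T]$ and follow the network dynamics afterwards. Let $\hat u_t$ be the input that the network equations compute from the trajectories. By Girsanov's theorem, the relative entropy of $\Q$ with respect to the conditional law of the network is
\[
\mathrm{Ent}=\frac1{2\sigma^2}\sum_i\int_0^T\E_\Q|u^i_t-\hat u^i_t|^2\,dt .
\]
Under $\Q$ the neurons are independent up to time $T$, so $\mathrm{Var}_\Q(\hat u^i_t)\le\sum_jp_{ij}^2=o(1)$.

On an initial interval $[0,T']$, with $T'\ge\tau$, choose $u$ to solve $u_t=\E_\Q\hat u_t$, by Picard iteration. Extend this path by zero to negative times. Then continue it after $T'$ by lemma~\ref{lem:control}, at cost $\delta'$; this fixes $T$. By (H1) and the bound on $\|X_0\|$, we have $\|\E_\Q\hat u_t-\M_t[u]\|\le Ce^{-\kappa t}$ for $t\ge\tau$. Hence
\[
\mathrm{Ent}\le CN\big(\delta'+e^{-\kappa T'}+o(1)\big)\le\delta N/5
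\]
for suitable $\delta'$ and $T'$.

Under $\Q$, the network is prepared at time $T$ as required in theorem~\ref{thm:life}(i). It therefore stays near a robust pattern on $\mathcal G_T$. By Markov's inequality, the event $E$ that the segment at time $T$ is captured has $\Q(E)\ge1/2$. The entropy inequality gives $\P(E\mid\mathcal F_0)\ge\exp(-(\mathrm{Ent}+\log2)/\Q(E))$, which proves~\eqref{eq:trial}.

Now let $t\ge e^{\delta N}$, and fix $T''$ with $2Ae^{-\kappa T''}/\kappa\le\eta$. Apply~\eqref{eq:trial} to successive intervals of length $T$ in $[t-e^{\delta N},t-T'']$. The probability that none ends in a captured segment is at most
\[
Ce^{\delta N}e^{-cN/2}+\exp\big(-e^{\delta N/2}/(2T)\big).
\]
By the Markov property at the first capture, $d_t(m)\le2\eta$ for some robust $m$, except with a further probability $e^{-cN/4}$. This proves the bound, after renaming $\eta$ and $c$. For a stationary solution, the law of $d_t(m)$ does not depend on $t$.
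\end{proof}

\begin{corollary}
Under the assumptions of theorem~\ref{thm:capture}, let $m$ be a pattern and $\eta$ small. If $m$ equals a robust pattern almost everywhere, then $T_\eta\ge e^{cN}$ with probability tending to one. Otherwise, for every $\delta>0$, $T_\eta\le e^{\delta N}$ with probability tending to one.
\end{corollary}

\begin{proof}
The first case is theorem~\ref{thm:life}(i), since almost surely no neuron lies in a given null set. In the second case, $\|u_m-u_{m'}\|$ has a positive limit for each robust $m'$. For small $\eta$, the distances $d_t(m)$ and $d_t(m')$ cannot both be at most $\eta$. Apply theorem~\ref{thm:capture} at $t=e^{\delta N}$.
\end{proof}

\section{Discussion}

The local term found in~\cite{T} plays two roles. On bounded time intervals, it lets the mean-field equation freeze the boundary between two phases at arbitrary places. On longer time scales, the fluctuations of the micro-circuits remove this freedom, and the local term acts through the gain $G$. Under (H4), the patterns that last for a time exponential in $N$ are exactly the robust solutions of~\eqref{eq:intro}.

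Like the mean-field equation, \eqref{eq:intro} does not depend on $v$ or $\beta$. It does not involve the delays either, and it depends on the neuron only through $F$. The size of the micro-circuits appears in the lifetimes. For a stable pattern with a misplaced front, theorem~\ref{thm:life} gives
\[
\log T_\eta\asymp\min\big(v,\log(N/v)\big).
\]
Small micro-circuits are noisy, while large ones move fronts quickly. Once $v$ exceeds a multiple of $\log N$, the lifetime is of order $(N/v)^{1/d}$, so larger micro-circuits shorten this kind of memory.

Several questions are not settled here. The constants in the exponents of our upper and lower bounds do not match. When there are several robust patterns, we do not determine their stationary weights. When $J$ changes sign, theorems~\ref{thm:rule} and~\ref{thm:life} still apply, but $\Lambda(h)<1$ is only shown to be sufficient for a long life, and convergence from arbitrary preparations is proved only under the hypothesis of corollary~\ref{cor:unique}. Finally, the proofs use the monotonicity of the micro-circuit throughout. They do not cover neurons with recovery variables, such as the FitzHugh--Nagumo model.

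\end{document}
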